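\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Rate $\frac{1}{3}$ Index Coding: A Short Feasibility Proof via Quadratic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar linear index code of rate $\frac13$ gives each message a vector of length three, so that no demanded vector lies in the span of the vectors interfering with it. Lalitha and Krishnan showed that such a code exists over a large finite field if the problem has a maximal contraction whose extended type-2 alignment sets meet three conditions: none has a restricted internal conflict, no three share a message, and no two share a conflicting pair. We give a short, self-contained proof of this theorem. Every message receives two labels and is precoded by the monic quadratic polynomial whose roots are the values of those labels. Decodability then comes down to evaluation at a common root, or to a single $3\times3$ determinant. Under the same three conditions, the proof yields a code over every finite field with more than $2m$ elements, where $m$ is the number of demands.
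\end{abstract}

\section{Introduction}
In index coding \cite{BiK}, a source serves several receivers by broadcast, and saves transmissions by exploiting the messages that they already hold. When each message is wanted by its own receiver, the shortest scalar linear code is described by the minrank of a graph \cite{BBJK}. In general, such a code can be viewed as a choice of precoding vectors which keeps every demanded message apart from its interference \cite{MCJ,Jaf}. Feasibility of rate $\frac12$ has a simple graph theoretic test \cite{Jaf}, whereas feasibility of rate $\frac13$ over a fixed finite field is NP-hard to decide \cite{Pee}.

Classes of rate $\frac13$ feasible problems were found by Jafar \cite{Jaf}, by Krishnan and Lalitha \cite{PrL}, and by Lalitha and Krishnan \cite{LaK}. The last paper contains a necessary condition, which already has a brief proof, and a sufficient condition \cite[Theorem 4]{LaK}, which is our subject. The sufficient condition concerns certain message subsets, called Xtype-2 sets, each of which has to be precoded within a plane. The proof in \cite{LaK}, the only one known to us, forms the intersection graph of these sets. A randomized algorithm gives vectors to its edges, using one of three rules according to the dimensions reached so far. A second procedure, with further cases, treats the remaining messages. The resulting vectors depend on the history of the algorithm, and the linear independence needed for decoding is stated as a property of the scheme, without a calculation.

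This note replaces both procedures by one formula. It contributes the following.
\begin{itemize}
\item \textit{Two labels for every message:} Under the hypotheses of \cite[Theorem 4]{LaK}, messages lying in two, one or no Xtype-2 sets can be treated alike, and only two kinds of nontrivial demand remain (Lemma \ref{lem:labels}, Section \ref{sec:labels}).
\item \textit{Precoding by quadratics:} The message with labels $a,b$ is precoded by $(x-t_a)(x-t_b)$. The required alignment holds for all values of the parameters $t_i$, and the required independence is checked by one substitution. This proves the theorem in full, with an explicit field size (Theorem \ref{thm:main}, Section \ref{sec:code}).
\end{itemize}

The reduction to a contraction, and the picture of one plane per Xtype-2 set and one vector per intersection, are due to \cite{LaK}. The algebraic device comes from the study of MDS codes. Polynomials with prescribed roots are the tool behind the GM-MDS theorem \cite{DSY,Lov,YiH}, and the nonvanishing of our determinant is a very small instance of that theorem. The same determinant characterizes MDS(3) Reed--Solomon codes of dimension three \cite{BGM,Rot}; see \cite[Lemma 2.4]{BDG}. A close geometric relative is the result of Liwski and Mohammadi that point-line configurations with at most two lines through each point are realizable over $\mathbb C$ \cite[Proposition 4.24]{LiM}. Our part is the labelling which brings this device to bear on index coding. The proof uses none of these results, and no lemma from \cite{PrL,LaK}.

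\textit{Notations:} We write $[1:n]$ for $\{1,\dots,n\}$, $\mathbb F$ for a finite field, and $sp(\cdot)$ for linear span, with $sp(\emptyset)=\{0\}$.

\section{Review of Scalar Linear Index Coding}
\label{sec:review}
A groupcast index coding problem $\mathbb I$ has messages $W_1,\dots,W_n\in\mathbb F$, which we name by their indices. Each receiver knows some of the messages and wants some of the others.

\begin{definition}[Demands, conflicts, alignment]
Suppose that a receiver wants message $k$, and let $B$ consist of the messages other than $k$ which it does not know. We call $(k,B)$ a \emph{demand}, and $B$ its \emph{interfering set}. For each $u\in B$, the messages $k$ and $u$ are \emph{in conflict}. Any two distinct members of $B$ are \emph{aligned}. The aligned pairs, over all demands, are the edges of the \emph{alignment graph}.
\end{definition}

The demands are the conflict hyperedges of \cite{PrL,LaK}, and we describe a problem by listing them.

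\begin{definition}[Rate $\frac13$ feasibility]
The problem $\mathbb I$ is \emph{rate $\frac13$ feasible over} $\mathbb F$ if there are $V_1,\dots,V_n\in\mathbb F^3$ with
\begin{equation}
\label{eq:decode}
V_k\notin sp(\{V_u:u\in B\})
\end{equation}
for every demand $(k,B)$.
\end{definition}

Given such vectors, the source sends the three symbols of $\sum_u W_uV_u$. A receiver subtracts the terms it knows. It then obtains $W_k$ from a linear functional which is $1$ on $V_k$ and $0$ on the interfering vectors.

\section{Prior Notions and the Sufficient Condition from \cite{LaK}}
\label{sec:prior}
The following definitions from \cite{PrL,LaK} are needed to state the theorem.

\begin{definition}[Restricted internal conflicts]
The \emph{restriction} of a problem to a message set $X$ has the demands $(k,B\cap X)$, where $(k,B)$ runs over the demands with $k\in X$. The set $X$ has a \emph{restricted internal conflict} if two conflicting messages lie in one connected component of the alignment graph of this restriction.
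\end{definition}

\begin{definition}[Type-2 and Xtype-2 sets]
A \emph{triangular interfering set} consists of three messages from one interfering set, some two of which are in conflict. Two such triples are \emph{adjacent} if their intersection is a conflicting pair. A \emph{type-2 set} is the union of the triples in a connected component of this adjacency relation.

Consider the collections of type-2 sets which can be ordered so that each set after the first shares a conflicting pair with the union of its predecessors. The union of a maximal such collection is an \emph{extended type-2 alignment set}, or \emph{Xtype-2 set}.
\end{definition}

A single type-2 set forms such a collection, so every type-2 set lies in an Xtype-2 set.

\begin{definition}[Maximal contraction]
A \emph{contraction step} merges two messages which are aligned and not in conflict. If $\pi$ is the merging map, each demand $(k,B)$ becomes $(\pi(k),\pi(B))$. A \emph{maximal contraction} of $\mathbb I$ is a problem reached from $\mathbb I$ by such steps in which every aligned pair is in conflict.
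\end{definition}

We can now state the theorem. The explicit bound on the field is an addition to the statement in \cite{LaK}.

\begin{theorem}[{cf.\ \cite[Theorem 4]{LaK}}]
\label{thm:main}
Let $\mathbb I$ be an index coding problem with $m$ demands. Suppose that it has a maximal contraction $\mathbb I'$ in which
\begin{enumerate}
\item[(a)] no Xtype-2 set has a restricted internal conflict,
\item[(b)] every message lies in at most two Xtype-2 sets, and
\item[(c)] no conflicting pair lies in two distinct Xtype-2 sets.
\end{enumerate}
Then $\mathbb I$ is rate $\frac13$ feasible over every finite field $\mathbb F$ with $|\mathbb F|>2m$.
\end{theorem}

In \cite{LaK}, the problem is also assumed to be rate $\frac12$ infeasible. This only rules out a shorter code, and we do not need it.

\section{A Labelling of the Messages}
\label{sec:labels}
In this section we work in a maximal contraction $\mathbb I'$ satisfying (a)--(c). Let $X_1,\dots,X_r$ be its Xtype-2 sets. Give message $k$ the label $i$ whenever $k\in X_i$. By (b), it receives at most two labels. If it receives fewer, make up the number with new labels which are used for no other message. Every message $k$ now has a set $P_k\subseteq[1:N]$ of exactly two labels, where $N$ is the total number of labels. The labels shared by two distinct messages are precisely the indices of the Xtype-2 sets containing both.

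\begin{lemma}
\label{lem:labels}
Every demand $(k,B)$ of $\mathbb I'$ with $B\neq\emptyset$ is of one of the following kinds.
\begin{enumerate}
\item[(A)] Some label $i\notin P_k$ belongs to $P_u$ for all $u\in B$.
\item[(B)] $B=\{u,v\}$, where $P_u$ and $P_v$ are disjoint and both differ from $P_k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each $u\in B$ conflicts with $k$, so $P_u\ne P_k$ by (c). If $|B|=1$, this gives (A). Let $|B|\geq2$. Any two messages of $B$ are aligned, and hence in conflict, since the contraction is maximal.

Suppose that $B\subseteq X_i$ for some $i$. If $k$ were in $X_i$, two messages of $B$ would remain aligned in the restriction to $X_i$, contrary to (a). So $i\notin P_k$, and (A) holds.

This covers every $B$ with $|B|\geq3$. Indeed, all triples in such a $B$ are triangular interfering sets, and two of them are adjacent whenever they share two messages. Any triple can be changed into any other by exchanging one message at a time. Thus $B$ lies in a type-2 set, and therefore in some $X_i$.

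There remains the case of a pair $B=\{u,v\}$ lying in no $X_i$. Then $u$ and $v$ share no label, and (B) holds.
\end{IEEEproof}

\section{A Rate $\frac13$ Code from Quadratic Polynomials}
\label{sec:code}
We now turn the labels into roots.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
It is enough to find a code for $\mathbb I'$. To see this, let $\pi$ be the composite merging map, and give each message $k$ of $\mathbb I$ the vector of $\pi(k)$. Condition \eqref{eq:decode} for $(k,B)$ is then the same as that for the demand $(\pi(k),\pi(B))$ of $\mathbb I'$. Note that $\mathbb I'$ has at most $m$ demands.

Identify $\mathbb F^3$ with the polynomials in $x$ of degree at most two. For a message $k$ of $\mathbb I'$, put
\begin{equation}
\label{eq:code}
V_k(x)=\prod_{i\in P_k}(x-t_i),
\end{equation}
where $t_1,\dots,t_N$ will be given values in $\mathbb F$. As $V_k$ is monic, demands with $B=\emptyset$ are always satisfied. For each other demand $(k,B)$ we exhibit a nonzero polynomial $\Delta\in\mathbb F[t_1,\dots,t_N]$, of degree at most two in each variable, such that \eqref{eq:decode} holds wherever $\Delta\neq0$. Write $P_k=\{e,f\}$ and apply Lemma~\ref{lem:labels}.

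\textit{Kind (A).} Every $V_u$ with $u\in B$ vanishes at $x=t_i$, and so does every polynomial in their span. We may thus take
\[
\Delta=V_k(t_i)=(t_i-t_e)(t_i-t_f),
\]
which is nonzero because $i\notin\{e,f\}$.

\textit{Kind (B).} Since $P_u$ and $P_v$ differ from $P_k$, we can write $P_u=\{a,b\}$ and $P_v=\{c,d\}$ with $a,c\notin P_k$. The vectors $V_u,V_v,V_k$ are linearly independent wherever
\[
\Delta=\det\begin{pmatrix}
1&t_a+t_b&t_at_b\\
1&t_c+t_d&t_ct_d\\
1&t_e+t_f&t_et_f
\end{pmatrix}
\]
does not vanish. The labels $a,b,c,d$ are distinct. So each variable occurs in at most two rows, with degree one in each, and has degree at most two in $\Delta$. Setting $t_a=t_c=0$ does not affect $t_b,t_d,t_e,t_f$, and turns $\Delta$ into
\[
\det\begin{pmatrix}
1&t_b&0\\
1&t_d&0\\
1&t_e+t_f&t_et_f
\end{pmatrix}=(t_d-t_b)\,t_et_f .
\]
This polynomial is nonzero, whether or not $\{e,f\}$ meets $\{b,d\}$. Hence so is $\Delta$.

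\textit{Choice of the roots.} Give values to $t_1,\dots,t_N$ in turn, keeping every $\Delta$ a nonzero polynomial in the variables that remain. At step $j$, regard $\Delta$ as a polynomial in $t_{j+1},\dots,t_N$ with coefficients in $\mathbb F[t_j]$. Some coefficient is nonzero and has degree at most two, so at most two values of $t_j$ make $\Delta$ vanish identically. All the demands together exclude at most $2m<|\mathbb F|$ values, and we pick any other. After step $N$ every $\Delta$ is a nonzero constant, so \eqref{eq:code} satisfies every demand.
\end{IEEEproof}

Once $\mathbb I'$ and its Xtype-2 sets are given, this construction is deterministic. The next example shows both kinds of demand, and also that a field much smaller than the bound may suffice.

\begin{example}
Take a message $0$ and six messages $12$, $13$, $14$, $23$, $24$, $34$. For $i\in[1:4]$, let $X_i$ consist of the three messages whose names contain $i$. The demands are $(0,X_i)$ for each $i$, the demand $(13,\{12,34\})$, and $(u,\{v\})$ for all distinct $u,v\neq0$. This problem is its own maximal contraction. Its Xtype-2 sets are $X_1,\dots,X_4$, and they satisfy (a)--(c). We have $P_{ij}=\{i,j\}$ and $P_0=\{5,6\}$.

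Over $\mathbb F_5$, choose $t_i=i$ for $i\le4$ and $t_5=t_6=0$. Then $V_{ij}=(x-i)(x-j)$ and $V_0=x^2$. Evaluation at $i$ decodes $(0,X_i)$. The demands $(u,\{v\})$ are met because distinct monic quadratics are not proportional. The only demand of kind (B) is $(13,\{12,34\})$. It is met because a relation $V_{13}=\alpha V_{12}+\beta V_{34}$ would give $\beta=0$ at $x=1$ and $\alpha=0$ at $x=3$.
\end{example}

\begin{remark}
The statement in \cite{LaK} names no field, but its probabilistic proof takes the field to be large. Some such requirement cannot be avoided. Take $n\geq3$ messages, with a demand $(k,\{u,v\})$ for all distinct $k,u,v$. This problem is its own maximal contraction and has no Xtype-2 sets, so (a)--(c) hold. In any code, every three vectors are linearly independent. Thus the problem is rate $\frac12$ infeasible, and a rate $\frac13$ code needs $|\mathbb F|^3\geq n$.
\end{remark}

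\end{document}
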